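# Identification of Weighted Automata via Hankel Completion from the Fewest Random Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of labeled strings reveals a few entries of a Hankel matrix, and a weighted automaton can be learned by filling in the others. We ask how many random strings it takes before there is only one way to fill them in. The functions computed by $n$-state automata over $k$ letters have $d=(k-1)n^2+2n$ degrees of freedom. We show that, for every strongly irreducible target, $d+1$ long random strings determine the entire Hankel matrix up to rescaling, with exponentially small probability of failure. For almost every target, strings of length polynomial in $n$ and $k$ are long enough, and the threshold is exact: as the strings grow, the probability that $m$ of them admit a unique complex completion tends to $0$ if $m\le d$ and to $\prod_{j=m-k}^{m-1}\zeta(j)^{-1}$ if $m>d$. In contrast, Schatten-norm completion followed by the spectral method predicts zero on almost all strings until the sample is exponential in their length. The proofs rest on a bound, uniform over all competing automata, on how often a competitor can agree with the target.

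## 1 Introduction

Weighted automata are a standard way of representing real-valued functions of sequences. They can be learned efficiently when the learner may query strings of its choice [5]. With random examples, the learner does not control which entries of the Hankel matrix it sees. Balle and Mohri [1] proposed to estimate the missing entries by constrained matrix completion and then to extract an automaton by the spectral method.

Their formulation raises a question that precedes any algorithm: when do the observed entries determine the missing ones? For an unstructured matrix of low rank, every row and column must be observed. For strings of length $L$, that would take exponentially many examples. A bounded number of long random strings share no long prefix or suffix, so any inference from them has to come from the equalities that make the matrix Hankel.

Existing guarantees do not answer this question. The bounds of [1, 2] concern the average loss. Parameter counting [11] shows that a consistent automaton is correct on most strings once the sample has size of order $kn^2\log L$, times a factor depending on the accuracy. Rabusseau, Li and Precup [15] obtain exact recovery from a number of Gaussian input sequences that is exponential in their length. In algebraic compressed sensing, $d+1$ generic linear measurements identify a generic point of a $d$-dimensional variety [8], and Sontag [16] showed that $2d+1$ generic experiments distinguish all distinguishable members of an analytic family. These last two results use measurements that vary continuously. Strings of a given length form a finite set, and a wrong hypothesis could agree with the target on a large part of it.

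We show that random strings nevertheless attain the count $d+1$, which depends neither on the length nor on an accuracy parameter. The conclusion holds for every target satisfying an explicit irreducibility condition, against all competitors with $n$ states. We also determine what happens with fewer strings, and we show that norm-based completion is exponentially far from this threshold.

The closest techniques come from random group theory. We cut down a variety one component at a time using Bézout's inequality, as Kozma and Lubotzky [14] did to rule out representations using logarithmically many random relators. Becker, Breuillard and Varjú study the dimension and irreducibility of varieties defined by a bounded number of random relators; see [9]. Becker and Breuillard [4] prove uniform anti-concentration for random walks on semisimple groups. Our competitors may be singular, reducible or infinitesimally close to the target, and we want polynomial dependence on $n$. We therefore prove a separate agreement bound, in which all the expansion comes from the target. The main theorem of [4] is used only for Corollary 4.

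Section 2 fixes notation. Section 3 describes what norm-based completion can fill in. Section 4 states the threshold and outlines its proof. Complete proofs are in the appendices.

## 2 Preliminaries

Throughout, $\Sigma$ is an alphabet of size $k\ge2$, the number of states is $n\ge2$, and
$$N=kn^2+2n,\qquad d=N-n^2 .$$
Note that $4k\le d\le kn^2$. We regard $\Sigma^*$ as a subset of the free group $F$ on $\Sigma$.

### 2.1 Hankel Matrices and Their Completions

The Hankel matrix of $f:\Sigma^*\to\mathbb C$ is $H_f(u,v)=f(uv)$. Given a target $f$ and strings $x_1,\dots,x_m$, a *completion* is a function $g:\Sigma^*\to\mathbb C$ with $\operatorname{rank}H_g\le n$ and $g(x_i)=f(x_i)$ for all $i$. It is *real* if all its values are real.

Let $|x|_a$ be the number of occurrences of $a$ in $x$, and let $\psi(x)=(1,(|x|_a)_{a\in\Sigma})\in\mathbb Z^{k+1}$. For nonzero scalars $\lambda_0$ and $(\lambda_a)_{a\in\Sigma}$, put
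$$\lambda(x)=\lambda_0\prod_a\lambda_a^{|x|_a}.$$
The function $\lambda f$ is a *rescaling* of $f$. It has the same Hankel rank as $f$, and the sample cannot tell them apart if $\lambda(x_i)=1$ for all $i$. Whether such a nontrivial $\lambda$ exists depends only on the vectors $\psi(x_i)$.

### 2.2 Weighted Finite Automata

A weighted finite automaton (WFA) with $n$ states is a tuple $A=\langle\alpha,\beta,\{A_a\}\rangle$ of two vectors and $k$ square matrices. We view it as a point of $\mathbb C^N$. It computes $f_A(x)=\alpha^\top A_x\beta$, where $A_x$ is the product of the matrices along $x$. The functions computed in this way are exactly those of Hankel rank at most $n$ [10]. If the $A_a$ are invertible, then $A_g$ is defined for every $g\in F$.

We call $A$ *generic* if its $N$ weights are algebraically independent over $\mathbb Q$. Lebesgue-almost every real WFA is generic.

## 3 What HMC+SM Can Fill In

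We recall the algorithm of [1]. Fix finite sets $\mathcal P',\mathcal S\subset\Sigma^*$ containing the empty string $\epsilon$, and let $\mathcal P=\mathcal P'\cup\mathcal P'\Sigma$.

The first stage, HMC, chooses $h:\mathcal{PS}\to\mathbb R$ to minimize $\tau\|H_h\|_p^2$ plus the average of a convex loss over the examples in $\mathcal{PS}$. Here $\tau>0$, and $\|\cdot\|_p$ is the Schatten norm of the $\mathcal P\times\mathcal S$ Hankel matrix. The minimizer is unique for $1<p<\infty$. For $p\in\{1,\infty\}$ we take the minimizer of least Frobenius norm.

The second stage, SM, forms the blocks $H_a(u,v)=h(uav)$ on $\mathcal P'\times\mathcal S$, for $a\in\Sigma\cup\{\epsilon\}$. Let $G$ be the pseudo-inverse of a truncated SVD of $H_\epsilon$. The returned automaton computes
$$\hat f(a_1\cdots a_s)=h_{\epsilon,\mathcal S}^\top\,G H_{a_1}G\cdots H_{a_s}G\,h_{\mathcal P',\epsilon},\tag{1}$$
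where the outer vectors are the row and column of $H_\epsilon$ indexed by $\epsilon$. We break ties by computing the SVD separately on each connected component of the bipartite graph of nonzero entries of $H_\epsilon$. This convention has no effect when there is a singular value gap at the truncation.

**Proposition 1** *For any labels, basis, $p$, $\tau$, loss and truncation rank, both $h$ and $\hat f$ vanish outside the subgroup of $F$ generated by $x_1,\dots,x_m$. If $x_1,\dots,x_{m+1}$ are independent, of length at least $L$, and uniform given their lengths, then*
$$\Pr[\hat f(x_{m+1})\ne0]\le m(m+1)\,k^{-\lfloor L/2\rfloor}.$$

Every algorithm in this family thus needs $\Omega(k^{L/4})$ examples before it predicts anything other than zero with constant probability.

## 4 Identification Threshold

We make one assumption on the target $f=f_A$ and one on the strings.

**Assumption 1** *$A$ is strongly irreducible: $\alpha,\beta\neq0$, every $A_a$ is invertible, and no finite-index subgroup of $F$ preserves a subspace of $\mathbb C^n$ other than $0$ and $\mathbb C^n$.*

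**Assumption 2** *The strings are independent, each has length at least $L$, and each is uniformly distributed given its length.*

Assumption 1 is familiar from the theory of random matrix products, and generic automata satisfy it (Lemma 11). Some condition on the target is needed. For a nonconstant $\{0,1\}$-valued target, $m$ i.i.d. labels coincide with probability at least $2^{1-m}$, and a constant function is then a completion. Assumption 2 puts no condition on the tail of the length distribution.

**Theorem 2** *Under Assumptions 1 and 2, let $m\ge d+1$. With probability at least $1-Ce^{-cL}$, every completion is a rescaling of $f$. The constants $C,c>0$ depend only on $A$. If $A$ is generic, the probability is at least $1-\delta$ whenever*
$$L\ge C_0\,k^2n^4\ln(kn/\delta),$$
*where $C_0$ is an absolute constant.*

The next result shows that $d+1$ is optimal and accounts for the rescalings. Let $\mathcal U_L$ be the distribution that draws a length uniformly from $\{L,\dots,2L\}$ and then a uniform string of that length.

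**Theorem 3** *Let $A$ be real and satisfy Assumption 1, and let the strings be i.i.d. from $\mathcal U_L$. Fix $m$ and let $L\to\infty$.*

*(a) If $m<d$, then with probability tending to $1$, the values of the real completions at a fresh string $x_{m+1}$ fill an open interval around $f(x_{m+1})$.*

*(b) If $m=d$, the number of completions is finite with probability tending to $1$. If $A$ is generic, this number tends to infinity in probability.*

*(c) If $m>d$, then*
$$\Pr[f\text{ is the only completion}]\to\prod_{j=m-k}^{m-1}\frac1{\zeta(j)},$$
$$\Pr[f\text{ is the only real completion}]\to\prod_{j=m-k}^{m-1}(1-2^{-j}).$$

For example, take $A_a=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, $A_b=A_a^\top$ and $\alpha=\beta=(1,1)^\top$. Nonzero powers of these two matrices have no common eigenvector, so Assumption 1 holds. Here $d=8$. Nine random labeled strings single out this function among all real two-state automata with limiting probability about $0.988$.

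About twice as many strings serve for a whole class of targets at once. Call $A$ *dense* if it satisfies Assumption 1 and its matrices generate a Zariski-dense subgroup of $\mathrm{PGL}_n(\mathbb C)$.

**Corollary 4** *Under Assumption 2, let $m\ge2d+1$. With probability at least $1-Ce^{-cL}$, where $C,c>0$ depend only on $n$ and $k$, the conclusion of Theorem 2 holds simultaneously for all dense targets.*

These results follow from one lemma. To treat derivatives together with values, we allow competitors with weights in a ring $R$, equal to either $\mathbb C$ or $\mathbb C[t]/(t^2)$. Call $B=\langle\alpha',\beta',\{B_a\}\rangle$ a *copy* of $A$ if, for some $M\in \mathrm{GL}_n(R)$ and some units $\lambda_0,\lambda_a\in R^\times$,
$$\alpha'^\top=\lambda_0\alpha^\top M,\qquad \beta'=M^{-1}\beta,\qquad B_a=\lambda_aM^{-1}A_aM.\tag{2}$$
Over $\mathbb C$, a copy computes a rescaling of $f$.

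**Lemma 5** *Under Assumption 1, there is a function $\rho(\ell)=Ce^{-c\ell}$, with $C,c>0$ depending only on $A$, such that every $n$-state WFA $B$ over $R$ that is not a copy of $A$ satisfies*
$$\Pr_{x\in\Sigma^\ell}[f_B(x)=f(x)]\le\rho(\ell).$$
*If $A$ is generic, one can take $\rho(\ell)=2\exp(-\ell/(1392kn^2))$.*

In particular, taking $B=0$ gives $\Pr[f(x)=0]\le\rho(\ell)$.

The proof first passes from agreement on strings to agreement on $n\times n$ Hankel blocks $(f(u_iwv_j))_{i,j}$. As in the spectral method, agreement on such a block yields a relation $A_wMB_w^{-1}=M'$. This says that a random walk on matrices hits a prescribed point. The walk depends on the unknown $B$. However, when two points $M_1,M_2$ move together, their quotient $M_1M_2^{-1}$ is conjugated by $A_w$, and $B$ cancels. We get a spectral gap on pairs that depends only on $A$, and we transfer it to single points.

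Given Lemma 5, each new string lowers the dimension of every wrong component of the variety of consistent automata, since the number of components is only polynomial in the length. The lower bound in Theorem 3(b) uses a different idea. On the curve left by $d-1$ examples, the determinant of a Hankel block has poles or zeros of large order. This forces its entries to have large degree.

## 5 Conclusion

For long random strings, Hankel matrix completion has an exact threshold, one example above the number of degrees of freedom. For fixed $n$ and $k$, a real completion can be found with a number of arithmetic operations polynomial in the string length, by solving polynomial equations in $N$ unknowns [3]. Norm-based completion needs exponentially many examples on the same data.

Our results assume exact labels, and we give no algorithm polynomial in $n$. We also leave open whether length logarithmic in $n$ suffices for generic targets, and how many of the completions at $m=d$ are real.

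## References

[1] B. Balle and M. Mohri. Spectral learning of general weighted automata via constrained matrix completion. *NIPS*, 2012.

[2] B. Balle and M. Mohri. Generalization bounds for weighted automata. arXiv:1610.07883, 2016.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

[4] O. Becker and E. Breuillard. Uniform spectral gaps, non-abelian Littlewood–Offord and anti-concentration for random walks. arXiv:2512.15364, 2025.

[5] A. Beimel, F. Bergadano, N. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *JACM*, 2000.

[6] B. Bekka, P. de la Harpe, and A. Valette. *Kazhdan's Property (T)*. Cambridge University Press, 2008.

[7] A. Borel. *Linear Algebraic Groups*. Springer, 1991.

[8] P. Breiding, F. Gesmundo, M. Michałek, and N. Vannieuwenhoven. Algebraic compressed sensing. arXiv:2108.13208, 2021.

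[9] E. Breuillard and I. Glazer. Word maps and random words. arXiv:2502.00417, 2025.

[10] M. Fliess. Matrices de Hankel. *J. Math. Pures Appl.*, 1974.

[11] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[12] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 1979.

[13] T. Kővári, V. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.

[14] G. Kozma and A. Lubotzky. Linear representations of random groups. arXiv:1810.01529, 2018.

[15] G. Rabusseau, T. Li, and D. Precup. Connecting weighted automata and recurrent neural networks through spectral learning. *AISTATS*, 2019.

[16] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

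[17] H. Stichtenoth. *Algebraic Function Fields and Codes*. Springer, 2009.

[18] J. Tits. Free subgroups in linear groups. *J. Algebra*, 1972.

## A Expansion and anti-concentration tools

For a set $\Omega$ with an action of $F$, let $T=\frac1k\sum_{a\in\Sigma}a$ act on $\ell^2(\Omega)$, with counting measure. Put $\theta_\Omega(\ell)=\|T^\ell\|$. This sequence is submultiplicative and at most $1$. For uniform $w\in\Sigma^\ell$,
$$\Pr[w\omega=\omega']=\langle T^\ell\delta_\omega,\delta_{\omega'}\rangle\le\theta_\Omega(\ell).\tag{3}$$
The identity $\frac1k\sum_a\|a\phi-T\phi\|^2=\|\phi\|^2-\|T\phi\|^2$ gives, for each letter $a$,
$$\|a\phi-T\phi\|^2\le k\,(\|\phi\|^2-\|T\phi\|^2).\tag{4}$$

If there is an equivariant map $\Omega\to\Omega'$, then $\theta_\Omega\le\theta_{\Omega'}$. Indeed, let $\bar\phi(\omega')$ be the $\ell^2$ norm of $\phi$ on the fiber over $\omega'$. Then $\|\bar\phi\|=\|\phi\|$, and $|\langle w\phi,\phi'\rangle|\le\langle w\bar\phi,\bar\phi'\rangle$ by Cauchy–Schwarz.

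We use the following known results.

- A finitely generated amenable linear group has a solvable subgroup of finite index [18].
- A connected solvable linear algebraic group acting on a nonempty complex projective variety has a fixed point [7].
- If all stabilizers in $\Omega$ are amenable, then $\theta_\Omega\le\theta_F$ [6, Appendices F and G]. Moreover, $\theta_F(\ell)\le(\ell+1)k^{-\ell/2}$ [12].
- An affine variety defined by $i$ polynomials of degree at most $D$ has at most $D^i$ irreducible components [14, Theorem 3].

**Lemma 6** *If $\theta_\Omega(r)>1/2$, then some unit vector $\phi\ge0$ satisfies $\|a\phi-\phi\|^2\le4(k+4)/r$ for all $a\in\Sigma$.*

*Proof.* Take a unit vector $\phi_0$ with $\|T^r\phi_0\|>1/2$. Put $\phi_j=T^j\phi_0$ and $\phi=(\frac1r\sum_{j<r}|\phi_j|^2)^{1/2}$, so that $\|\phi\|>1/2$. The triangle inequality in $\mathbb C^r$, applied pointwise, gives
$$r\|a\phi-\phi\|^2\le\sum_{j\le r-2}\|a\phi_j-\phi_{j+1}\|^2+\|a\phi_{r-1}-\phi_0\|^2.$$
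By (4), this is at most $k+4$. Now normalize $\phi$. $\square$

Statements like the next one are well known (see [4, §1.5.3]). We prove the form we need.

**Lemma 7** *Let $F$ act linearly on a finite-dimensional complex space $V$. If $Y\subseteq\mathbb P(V)$ is an invariant projective variety without finite orbits, then $\theta_Y$ decays exponentially.*

*Proof.* Otherwise $\theta_Y\equiv1$, by submultiplicativity. Take a weak\* cluster point of the densities $\phi^2$ from Lemma 6 as $r\to\infty$. It is an invariant, finitely additive probability measure on all subsets of $Y$.

Choose a subspace $W$ of least dimension $s$ such that $Y\cap\mathbb P(W)$ has positive mass. Distinct translates of $W$ have equal mass and null intersections. There are therefore finitely many of them, and the stabilizer $F_0$ of $W$ has finite index. Since $Y$ has no finite orbit, $s\ge2$.

The normalized restriction of the measure to $\mathbb P(W)$ is $F_0$-invariant and vanishes on proper subspaces. Its $(s+1)$-fold product, defined by iterated integration, is invariant. It gives full mass to projective frames, because each successive point only has to avoid finitely many proper subspaces. Since $\mathrm{PGL}(W)$ acts freely on frames, the image of $F_0$ in $\mathrm{PGL}(W)$ is amenable, hence virtually solvable.

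The identity component of the Zariski closure of this image is solvable, so it fixes a point of $Y\cap\mathbb P(W)$. That point has a finite orbit, a contradiction. $\square$

The following lemma transfers a gap from pairs to points. Let $\Omega^{(2)}$ denote the set of ordered pairs of distinct points of $\Omega$.

**Lemma 8** *Suppose that no point of $\Omega$ is fixed by $F$ and that $\theta_{\Omega^{(2)}}(r)\le1/8$. Then $\theta_\Omega(\ell)\le2e^{-\gamma\ell}$, where $\gamma=1/(16k(2r+1))$.*

*Proof.* By submultiplicativity, it suffices to show $\theta_\Omega(2r+1)^2\le1-1/(8k)$. Suppose a unit vector $\phi\ge0$ violates this, and put $\phi_j=T^j\phi$. Then $\|\phi_j\|^2>15/16$ for $j\le2r+1$. By (4), $\|a\phi_j-\phi_{j+1}\|^2<1/8$ for $j\le2r$.

For $j\le r+1$ and uniform $w\in\Sigma^r$, Jensen's inequality gives
$$\frac78<\|\phi_{j+r}\|^4\le\mathbb E_w\langle w\phi_j,\phi_{j+r}\rangle^2=\mathbb E_w\sum_{\omega,\omega'}\phi_j(\omega)\phi_j(\omega')\phi_{j+r}(w\omega)\phi_{j+r}(w\omega').$$
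The terms with $\omega\ne\omega'$ contribute at most $\theta_{\Omega^{(2)}}(r)\le1/8$. The others contribute at most $\max\phi_j^2$. Hence $\phi_j$ exceeds $\sqrt3/2$ at one point $\omega_j$ and is below $1/2$ elsewhere.

Since $((\sqrt3-1)/2)^2>1/8$, we must have $a\omega_j=\omega_{j+1}$ for every letter $a$ and every $j\le r$. Thus every $w\in\Sigma^r$ maps $(\omega_0,\omega_1)$ to $(\omega_r,\omega_{r+1})$. By (3) for $\Omega^{(2)}$, this forces $\omega_0=\omega_1$. So $\omega_0$ is fixed by $F$, a contradiction. $\square$

The next inequality is the convexity argument of [13].

**Lemma 9** *Let $u,w,v$ be independent random strings, and let $u_1,\dots,u_n$ and $v_1,\dots,v_n$ be further independent copies of $u$ and $v$. For every $S\subseteq\Sigma^*$,*
$$\Pr[uwv\in S]^{n^2}\le\Pr[u_iwv_j\in S\text{ for all }i,j].$$

*Proof.* Condition on $w$ and the $v_j$. Jensen's inequality shows that the right side is at least $\Pr[uwv_j\in S\text{ for all }j]^n$. Now condition on $u,w$ and apply it again. $\square$

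**Lemma 10** *Let $|x|$ be uniform on $L+1$ consecutive integers, all at least $L/3$, and let $x$ be uniform given its length.*

*(i) For each fixed integer $q\geq 2$, the vector $(|x|_a)_a$ becomes equidistributed modulo $q$ as $L\to\infty$.*

*(ii) For nonzero $z\in\mathbb C^{k+1}$, we have $\Pr[z\cdot\psi(x)=0]=O(L^{-1/2})$. For a prime $q$ and nonzero $z\in\mathbb F_q^{k+1}$, this probability is $O(1/q+L^{-1/2})$. The constants depend only on $k$.*

*Proof.* (i) For $q$th roots of unity $\xi_a$, not all $1$, the corresponding Fourier coefficient is $\mathbb E(\frac1k\sum_a\xi_a)^{|x|}$. The base either has modulus less than $1$ or is a root of unity other than $1$. In both cases the coefficient tends to $0$.

(ii) If all the letter coefficients $z_a$ are equal, the equation allows at most one value, or one residue, of $|x|$. Otherwise choose $a,b$ with $z_a\ne z_b$, and condition on the length and on the positions of all other letters. Except with exponentially small probability, $s\ge L/(3k)$ positions remain. The equation then fixes the value, or the residue, of a $\mathrm{Bin}(s,1/2)$ variable. This law is unimodal with largest atom $O(s^{-1/2})$, so each residue class has mass at most $1/q+O(s^{-1/2})$. $\square$

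## B Proof of Theorem 2

Let $F$ act through $A$ by conjugation on $Y=\mathbb P(\mathfrak{sl}_n)$, the projective space of traceless matrices. Given strings $u_1,\dots,u_n,v_1,\dots,v_n$, let $P$ have rows $\alpha^\top A_{u_i}$ and let $Q$ have columns $A_{v_j}\beta$. Let $\eta(\ell)$ be the probability that $P$ or $Q$ is singular when these strings are independent and uniform in $\Sigma^\ell$.

**Lemma 11** *Under Assumption 1, $\theta_Y$ and $\eta$ decay exponentially. A generic $A$ satisfies Assumption 1, with $\theta_Y(\ell)\le(\ell+1)k^{-\ell/2}$ and $\eta(\ell)\le n^2k^{-\ell}$.*

*Proof.* Suppose $[X]\in Y$ has a finite orbit. Then $A_gXA_g^{-1}=\chi(g)X$ on a finite-index subgroup, for some character $\chi$. That subgroup preserves $\ker X$, so $X$ is invertible. Taking determinants gives $\chi^n=1$. Schur's lemma for the finite-index subgroup $\ker\chi$ makes $X$ scalar, which is impossible. So Lemma 7 applies to $Y$.

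It also applies to each Grassmannian $\mathrm{Gr}_j$ with $0<j<n$. Put
$$\pi_j(\ell)=\sup_{\dim W=j}\ \Pr_{v\in\Sigma^\ell}[A_v\beta\in W],$$
so that $\pi_0=0$. Split $v=v'v''$ into halves and take $j$ independent copies $v''_i$ of $v''$. If all the vectors $A_{v'}A_{v''_i}\beta$ lie in $W$, then either the $A_{v''_i}\beta$ are dependent or $A_{v'}$ maps their span onto $W$. Jensen's inequality and (3) give
$$\pi_j(\ell)^j\le j\,\pi_{j-1}(\lceil\ell/2\rceil)+\theta_{\mathrm{Gr}_j}(\lfloor\ell/2\rfloor).$$
By induction, $\pi_{n-1}$ decays exponentially. The matrix $Q$ is singular with probability at most $n\pi_{n-1}(\ell)$. The transposed automaton also satisfies Assumption 1, which handles $P$.

Now let $A$ be generic. A rational function of the weights, defined over $\mathbb Q$, is nonzero at $A$ as soon as it is nonzero somewhere. As a witness, embed $F$ in $\mathrm{SL}_2(\mathbb Z)$ and let it act on $\mathrm{Sym}^{n-1}\mathbb C^2\cong\mathbb C^n$.

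Two noncommuting elements $g,h\in F$ generate a nonabelian free group, which is Zariski-dense in $\mathrm{SL}_2$. They therefore act irreducibly in the witness. By Burnside's theorem, some $n^2$ words in $g,h$ have linearly independent images. Hence $A_g$ and $A_h$ generate the full matrix algebra. This proves Assumption 1.

The commutator subgroup of the stabilizer of $[X]\in Y$ commutes with the nonscalar matrix $X$. By the preceding paragraph it is abelian. The stabilizer is thus solvable, hence amenable, and the bound on $\theta_Y$ follows.

Finally, distinct strings $v_1,\dots,v_n$ have distinct images in $\mathrm{PGL}_2$. They send some $b\in\mathbb C^2$ to pairwise nonproportional vectors, whose $(n-1)$st symmetric powers are independent by the Vandermonde determinant. So $Q$ is invertible whenever the $v_j$ are distinct. The same holds for $P$, which gives $\eta(\ell)\le2\binom n2k^{-\ell}$. $\square$

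*Proof of Lemma 5.* Choose $r$ with $\theta_Y(r)\le1/8$, and define $\gamma$ as in Lemma 8. Write $x=uwv$ with $|u|=|v|=\lfloor\ell/3\rfloor$. We apply Lemma 9 to the set where $f_B=f$.

Fix $u_i,v_j$ for which $P$ and $Q$ are invertible, and define $P',Q'$ from $B$ in the same way. Agreement on all the strings $u_iwv_j$ means
$$PA_wQ=P'B_wQ'.\tag{5}$$
We claim that (5) has probability at most $2e^{-\gamma|w|}$. We may assume that it holds for some $w$, so $P'$ and $Q'$ are invertible over $R$. If some $B_a$ is not invertible, then (5) forces $w$ to omit $a$. This has probability at most $e^{-|w|/k}$, which proves the claim in that case.

Otherwise $F$ acts on $\mathrm{GL}_n(R)/R^\times$ by $g[M]=[A_gMB_g^{-1}]$. With $M=QQ'^{-1}$ and $M'=P^{-1}P'$, equation (5) implies $w[M]=[M']$.

Suppose that $[M]$ is fixed by $F$. Then $B_a=\lambda_aM^{-1}A_aM$ for some units $\lambda_a$, and $[M']=[M]$. The first column of $Q'=M^{-1}Q$ gives $\beta'\in R^\times M^{-1}\beta$. The first row of $P'=PM'$ gives $\alpha'^\top\in R^\times\alpha^\top M$. After multiplying $M$ by a unit we obtain (2), contrary to hypothesis.

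Hence $[M]$ lies in the invariant set $\Omega$ of points not fixed by $F$. For $([M_1],[M_2])\in\Omega^{(2)}$, the matrix $M_1M_2^{-1}$ is not scalar. Write its traceless part as $X_0+tX_1$, with $X_1=0$ if $R=\mathbb C$. Send the pair to $[X_0]$ if $X_0\ne0$, and to $[X_1]$ otherwise. This map $\Omega^{(2)}\to Y$ is well defined. It is equivariant because
$$(A_gM_1B_g^{-1})(A_gM_2B_g^{-1})^{-1}=A_gM_1M_2^{-1}A_g^{-1}.$$
Thus $\theta_{\Omega^{(2)}}(r)\le1/8$, and the claim follows from Lemma 8 and (3).

Lemma 9 now gives
$$\Pr[f_B(x)=f(x)]^{n^2}\le\eta(\lfloor\ell/3\rfloor)+2e^{-\gamma\ell/3}.$$
The right side decays exponentially and does not depend on $B$. For generic $A$, take $r=14$, so that $\gamma=1/(464k)$. The right side is then at most $(2n^2+2)e^{-\gamma\ell/3}$, and $2n^2+2\le2^{n^2}$. $\square$

**Lemma 12** *For any finite list of strings, the image of $B\mapsto(f_B(x_j))_j$ on $\mathbb C^N$ has dimension at most $d$. Every component of every fiber has dimension at least $n^2$.*

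*Proof.* The map is invariant under changes of basis. These act freely on the dense open set where the vectors $B_x\beta'$ span $\mathbb C^n$. Both statements follow from the theorem on the dimension of fibers. $\square$

*Proof of Theorem 2.* We may take $m=d+1$. Condition on the lengths and order them as $\ell_1\le\dots\le\ell_{d+1}$. Put
$$V_i=\{B\in\mathbb C^N: f_B(x_j)=f(x_j)\text{ for }j\le i\}.$$
Call $B$ *bad* if $f_B$ is not a rescaling of $f$. Call an irreducible component bad if it contains a bad point.

The equations defining $V_{i-1}$ have degree at most $\ell_i+2$, so it has at most $(\ell_i+2)^d$ components. Before drawing $x_i$, choose one bad point in each bad component. By Lemma 5, none of these points lies in $V_i$, except with probability at most $(\ell_i+2)^d\rho(\ell_i)$. On that event, each bad component of $V_i$ is properly contained in a bad component of $V_{i-1}$.

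If this happens at every step, the bad components of $V_i$ have dimension at most $N-i$. For $i=d+1$ this is less than $n^2$, so by Lemma 12 there are none. The probability of failure is at most
$$(d+1)\sup_{\ell\ge L}(\ell+2)^d\rho(\ell).$$
This decays exponentially in $L$. For generic $A$, substitute the explicit $\rho$ and use $d\le kn^2$. $\square$

*Proof of Corollary 4.* We use [4, Theorem 1.1] for $\mathrm{PGL}_n(\mathbb C)$. It gives $\kappa>0$, depending only on $n$, with the following property. If a finite set $S$ generates a Zariski-dense subgroup $\Gamma$, and $\Gamma'\le\Gamma$ is not Zariski-dense, then every unit vector of $\ell^2(\Gamma/\Gamma')$ is moved by at least $\kappa$ by some element of $S$.

For dense $A$, this applies to every orbit in $Y$ and in each $\mathrm{Gr}_j$. Summing over orbits gives $\sum_a\|a\phi-\phi\|^2\ge\kappa^2\|\phi\|^2$. By Lemma 6, $\theta_Y(r)$ and $\theta_{\mathrm{Gr}_j}(r)$ are at most $1/2$ for $r>4k(k+4)/\kappa^2$. The constants in Lemmas 11 and 5 therefore depend only on $n$ and $k$.

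Repeat the preceding proof for the variety of pairs $(A,B)\in\mathbb C^{2N}$ that agree on the sample. Call a pair bad if $A$ is dense and $f_B$ is not a rescaling of $f_A$. After $2d+1$ steps, bad components have dimension less than $2n^2$. But this variety is a union of products of two fibers from Lemma 12, so all its components have dimension at least $2n^2$. $\square$

## C Proof of Theorem 3

Let $\nabla_x$ be the differential of $B\mapsto f_B(x)$ at $A$. Fix a letter $a$, and let $\nabla_{\det}\ne0$ be the differential of $B\mapsto\det B_a$ at $A$.

**Lemma 13** *With probability $1-O(L^{-1/2})$, the forms $\nabla_{x_1},\dots,\nabla_{x_d}$ are linearly independent, and so are $\nabla_{\det},\nabla_{x_1},\dots,\nabla_{x_{d-1}}$.*

*Proof.* The infinitesimal changes of basis form a subspace $E\subset\mathbb C^N$ of dimension at most $n^2$. Fix $\dot A\notin E$ and let $B=A+t\dot A$ over $\mathbb C[t]/(t^2)$. Then $f_B(x)=f(x)+t\nabla_x(\dot A)$.

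If $B$ is not a copy of $A$, Lemma 5 shows that $\Pr[\nabla_x(\dot A)=0]$ is exponentially small. If it is a copy, write the parameters in (2) as $\lambda_i=\bar\lambda_i(1+tz_i)$ and $M=\bar M(I+tX)$. Reduction modulo $t$ shows that $(\bar\lambda,\bar M)$ fixes $A$. So $B$ is obtained from $A$ by $(1+tz,I+tX)$, and $z\neq0$ because $\dot A\notin E$. Hence
$$\nabla_x(\dot A)=(z\cdot\psi(x))f(x).$$
By Lemmas 5 and 10, this vanishes with probability $O(L^{-1/2})$. Both bounds are uniform in $\dot A$.

Fewer than $d$ linear forms have a common kernel of dimension greater than $n^2$, which contains some $\dot A\notin E$. A fresh $\nabla_x$ therefore lies outside their span with probability $1-O(L^{-1/2})$. Apply this successively to each of the two lists. $\square$

*Proof of (a).* By Lemma 13, with probability tending to $1$ the real map $B\mapsto(f_B(x_i))_{i\le m+1}$ is a submersion at $A$. Its image then contains a neighborhood of $(f(x_i))_{i\le m+1}$. Vary the last coordinate. $\square$

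*Proof of (b).* We first prove finiteness. With probability tending to $1$, the labels are nonzero and the $\psi(x_i)$ span $\mathbb Q^{k+1}$, by Lemmas 5 and 10. Only finitely many rescalings are then completions.

By the proof of Theorem 2, we may also assume that each bad component $W$ of $V_d$ has dimension at most $n^2$. Take a point of $W$ lying on no other component, and any string $x$. Apply Lemma 12 to the list $x_1,\dots,x_d,x$. A component of the fiber through that point has dimension at least $n^2$ and lies in $W$, so it equals $W$. Thus $f_B(x)$ is constant on $W$ for every $x$, and $W$ contributes a single completion.

Now let $A$ be generic. Put $y_i=f(x_i)$ and $K=\mathbb Q(f(x):x\in\Sigma^*)$. This field is finitely generated, being contained in the field generated by the weights. Its transcendence degree is at most $d$, by Lemma 12. It contains each $\det A_b=\det(PA_bQ)/\det(PQ)$, where $P,Q$ are chosen invertible.

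By Lemma 13 and the Jacobian criterion, the numbers $\det A_a,y_1,\dots,y_{d-1}$ are algebraically independent with probability tending to $1$. Condition on strings $x_1,\dots,x_{d-1}$ for which this holds. Then $K$ is a function field of one variable over $K_0=\mathbb Q(y_1,\dots,y_{d-1})$.

For $y\in K$, let $\deg y$ be the degree over $K_0$ of its divisor of poles, with $\deg0=0$. For $y$ transcendental over $K_0$, the divisors of poles and of zeros both have degree $[K:K_0(y)]$ [17, Theorem 1.4.11]. Consequently $|\operatorname{ord}_{\mathfrak p}y|\le\deg y$ for every $y\ne0$ and every place $\mathfrak p$. Also, the degree of a determinant is at most the sum of the degrees of its entries.

Choose a pole $\mathfrak p$ of $\det A_a$. The integers $e_b=\operatorname{ord}_{\mathfrak p}\det A_b$ are not all zero. Fix an integer $D\ge1$ and let $S=\{x:\deg f(x)\le D\}$. Apply Lemma 9 to $x_d=uwv$, with $|u|=|v|=\lfloor L/3\rfloor$.

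If $P,Q$ are invertible and all the strings $u_iwv_j$ lie in $S$, then $\det(PA_wQ)$ has degree at most $n^2D$. Hence
$$\Big|\operatorname{ord}_{\mathfrak p}\det(PQ)+\sum_be_b|w|_b\Big|\le n^2D.$$
Given the $u_i$ and $v_j$, this confines $\sum_be_b|w|_b$ to $2n^2D+1$ values. Lemma 10 yields
$$\Pr[x_d\in S]^{n^2}\le\eta(\lfloor L/3\rfloor)+O(n^2DL^{-1/2}),$$
uniformly in the conditioning.

If $x_d\notin S$, then $D<[K:K_0(y_d)]<\infty$. So more than $D$ embeddings $\sigma:K\to\mathbb C$ fix $y_1,\dots,y_d$. The functions $\sigma\circ f$ are distinct, because the values of $f$ generate $K$. They are completions, because $\sigma$ preserves the vanishing of minors. Since $D$ was arbitrary, (b) follows. $\square$

*Proof of (c).* With probability tending to $1$, the labels are nonzero and every completion is a rescaling. Let $\Lambda$ be the lattice generated by the $\psi(x_i)$. The completions are then the functions $\lambda f$, where $\lambda$ ranges over the homomorphisms $\mathbb Z^{k+1}/\Lambda\to\mathbb C^\times$.

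The vectors $\psi(x)$ with $f(x)\ne0$ generate $\mathbb Z^{k+1}$. Otherwise they would lie in a hyperplane modulo some prime $q$. That hyperplane has limiting probability at most $1/q$ by Lemma 10(i), whereas $\Pr[f(x)\ne0]\to1$. It follows that distinct $\lambda$ give distinct functions, and that $\lambda f$ is real only if $\lambda$ is real.

Therefore $f$ is the only completion exactly when $\Lambda=\mathbb Z^{k+1}$. It is the only real completion exactly when the $\psi(x_i)$ span $\mathbb F_2^{k+1}$.

For a prime $q$, the $\psi(x_i)$ span $\mathbb F_q^{k+1}$ exactly when the $m-1$ differences $\psi(x_i)-\psi(x_1)$ span $\{0\}\times\mathbb F_q^k$. By Lemma 10(i), the probability of this tends to
$$\prod_{j=m-k}^{m-1}(1-q^{-j}),$$
and these events are asymptotically independent for any finite set of primes. Taking $q=2$ proves the real case.

For the complex case it remains to control large primes. With probability tending to $1$, $\Lambda$ has full rank, and its index is then at most $J=(k+1)!\,(2L)^k$. If a prime $q$ divides the index, then some $k$ of the vectors span all the others modulo $q$. By Lemma 10(ii), the probability that this happens for some $q\in(q_0,J]$ is
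$$O\Big(\sum_{q_0<q\le J}(1/q+L^{-1/2})^{m-k}\Big)=O\big(1/q_0+L^{k-(m-k)/2}\big).$$
The exponent of $L$ is negative because $m\ge4k+1$. Let $L\to\infty$ and then $q_0\to\infty$. Euler's product gives the stated limit. $\square$

## D Proof of Proposition 1

Let $\Gamma\le F$ be generated by the sample. Then $uv\in\Gamma$ exactly when $\Gamma u=\Gamma v^{-1}$. Give each right coset of $\Gamma$ an independent random sign. Multiply row $u$ of $H_h$ by the sign of $\Gamma u$, and column $v$ by the sign of $\Gamma v^{-1}$. The expectation of the resulting matrix is the Hankel matrix of $h\mathbf 1_\Gamma$.

By convexity, replacing $h$ with $h\mathbf 1_\Gamma$ does not increase the Schatten norm; this is the classical pinching inequality. The replacement leaves the loss unchanged, and it strictly lowers the Frobenius norm unless $h=h\mathbf 1_\Gamma$. Hence $h$ vanishes outside $\Gamma$.

It follows that $H_a(u,v)\ne0$ implies $\Gamma ua=\Gamma v^{-1}$. Since the SVD is computed by components, $G(v,u)\ne0$ implies $\Gamma v^{-1}=\Gamma u$. Expand (1) as a sum of products of entries. In a nonzero term, the coset starts at $\Gamma$, is preserved by each $G$, is multiplied by $a_i$ at each $H_{a_i}$, and ends at $\Gamma$. So $\hat f(x)\ne0$ implies $x\in\Gamma$.

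Finally, put $s=\lfloor L/2\rfloor$. Except with probability at most $m(m+1)k^{-s}$, the strings $x_1,\dots,x_{m+1}$ have distinct prefixes of length $s$ and distinct suffixes of length $s$. Nielsen's cancellation argument then applies. In a reduced product of the $x_i^{\pm1}$, each factor loses fewer than $s$ letters at either end, so part of every factor survives. The $m+1$ strings therefore freely generate a subgroup of $F$, and $x_{m+1}\notin\Gamma$. $\square$
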